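# Voting-Based Bandits with Rich Ballots: A Constant Price of Anarchy for Normalized Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

In voting bandits, $N$ agents repeatedly vote on which of $K$ arms to pull, and the pulled arm pays each of them differently. Kozik, Yachbes and Ngo showed that following a random vote can cost no-regret agents a factor of order $N$ in social welfare, and asked whether a better aggregator can reduce this loss. We reduce it to a constant, with no money and no memory, by allowing ballots of $NK+O(\log K)$ bits. When rewards are normalized so that each agent's best arm has mean 1, our aggregator obtains at least $1/7$ of the optimal social welfare in every coarse correlated equilibrium, and hence in the limit of any no-regret learning. The same rule has price of anarchy at most 7 for one-sided matching with unit-range values. A second memoryless aggregator obtains a constant fraction of the optimal Nash social welfare when no-regret agents also avoid strictly dominated ballots, which covers all Nash and correlated equilibria. Finally, we show that every memoryless aggregator loses a constant factor, and that the social welfare guarantee needs both the normalization and, for approximate equilibria with many arms, long ballots.

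## 1 Introduction

A department chooses a seminar topic every week. Each member has a specialty that bores everyone else, and there is one broad topic that all of them would enjoy almost as much. If the topic is read off a random ballot, every member does best by naming their specialty, and the broad topic is never chosen. If it is chosen by majority, any topic can persist, since a single vote rarely changes the result. In both cases nobody has any regret. *Is there a voting rule under which the absence of individual regret forces a good collective decision?*

[Kozik et al.] raise this question in their model of voting bandits, where an aggregator sees votes but never rewards. They use the first example to show that the random-sampling aggregator has price of anarchy of order $N$. They suspect an informational bottleneck, and ask whether a more complex aggregator can do better, perhaps by penalizing selfish votes. The difficulty is that the aggregator has nothing to penalize with. Its only action is to pull an arm, and all agents share that arm.

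**This work.** We use the chance of having one's favorite arm pulled as a currency. It is an imperfect currency, because paying one agent also benefits everyone who likes that agent's favorite. However, these side effects are bounded by the welfare that the rule is already producing, so they are small whenever the outcome is bad.

All our aggregators are *memoryless*: they apply one fixed map from ballots to lotteries in every round. Their guarantees therefore apply to the equilibria of a single election as well as to learning agents.

On the positive side, we show the following.

1. With normalized rewards, the *audit aggregator* has price of anarchy at most 7 over coarse correlated equilibria, for all $N$ and $K$ (Theorem 3.2). This is our main result. Agents who see only their own rewards can approach the guarantee in polynomial time (Proposition 5.1).
2. Without normalization, its price of anarchy is $O(\min\{H,N\})$, where $H$ is the largest ratio between two agents' best mean rewards (Corollary 3.3). For one-sided matching with unit-range values, it gives price of anarchy at most 7 with ballots of $O(N^2)$ bits (Corollary 3.4).
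3. The *contest aggregator* obtains a constant fraction of the optimal Nash social welfare, provided that each agent's normalized regret and loss from dominated ballots are at most $N^{-3}K^{-2}$ per round (Theorem 4.4). The constant, $1/32000$, is not optimized.

On the negative side, we show the following for every memoryless aggregator with finitely many ballots.

1. For even $N$, its price of anarchy is at least $4/3$ for normalized social welfare and $\sqrt2$ for Nash social welfare. For $K\ge N$, it is at least $\min\{H,N\}/2$ for unnormalized welfare (Theorem 6.1).
2. If it beats the factor $N/2$ whenever all regrets are at most $\eta$, its ballots need $\Omega(\eta\sqrt K/N)-\log N$ bits (Theorem 6.2).

### 1.1 Related Literature

[Hossain et al., 2021] maximize Nash social welfare in multi-agent bandits with a planner who observes all rewards. [Kozik et al.] replace the planner by a vote. We keep their feedback model and their regret w.r.t. the aggregator, and we enlarge the set of votes.

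Earlier welfare guarantees for voting with normalized utilities grow with the number of alternatives. [Filos-Ratsikas and Miltersen, 2014] and [Lee, 2019] show that the best truthful ordinal rule loses a factor $\Theta(K^{2/3})$. [Ebadian et al., 2024] show that even with sincere rankings the best factors are $\Theta(\sqrt K)$ for social welfare and $\Theta(\log K)$ for Nash social welfare. For one-sided matching, [Filos-Ratsikas et al., 2014] show that the best truthful mechanism loses $\Theta(\sqrt N)$. [Christodoulou et al., 2016] prove $O(\sqrt N)$ price-of-anarchy bounds for matching, and an $\Omega(\sqrt N)$ lower bound for all mechanisms under the different *unit-sum* normalization. Truthful rules need no learning, whereas our agents must learn or be in equilibrium. To our knowledge, no mechanism without money was known to have constant price of anarchy over coarse correlated equilibria on all unit-range instances, in voting or in matching.

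Implementation theory gives sharper conclusions under stronger assumptions. [Abreu and Matsushima, 1992] approximately implement any rule by iterated strict dominance. They need a way to punish each agent without hurting the others, which is unavailable when two agents have the same preferences. Iterated dominance also does not constrain coarse correlated equilibria. [Banerjee et al., 2025] implement in correlated equilibrium using monetary transfers. [Braverman, 2021] uses token budgets carried across rounds.

Several of our ingredients have precedents. Letting other agents set an agent's price for a public good goes back to [Hurwicz, 1979], [Walker, 1981] and [Varian, 1994]. Ballots that pair a favorite with a compromise appear in [Heitzig and Simmons, 2012], where the aim is to make consensus *an* equilibrium. Our main proof is a smoothness argument in the sense of [Roughgarden, 2015], and its cancellation of pairwise payments resembles that in zero-sum polymatrix games [Cai et al., 2016]. The contest aggregator draws on the stable lotteries of [Cheng et al., 2020] and the responsive lotteries of [Feige and Tennenholtz, 2010].

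## 2 Preliminaries

### 2.1 Voting Bandits with Ballots

There are $N\ge2$ agents, $K\ge2$ arms and $T$ rounds. Pulling arm $a$ gives agent $i$ a random reward in $[0,1]$ with mean $\mu_{ia}$. We assume that $\mu_i^*:=\max_a\mu_{ia}>0$.

A *memoryless aggregator* is a finite ballot set $\mathcal B$ together with a map $\mathcal A:\mathcal B^N\to\Delta([K])$. In each round the agents simultaneously submit $b=(b_1,\dots,b_N)$, and an arm is drawn from $\mathcal A(b)$. The votes of [Kozik et al.] are the case $\mathcal B=[K]$.

#### 2.1.1 Normalized Rewards

We write $u_i(a)=\mu_{ia}/\mu_i^*$, so that $\max_a u_i(a)=1$. We do not require any arm to have value 0. For a lottery $p$, let $u_i(p)=\sum_a p(a)u_i(a)$. Let $e_a$ be the point mass on arm $a$.

#### 2.1.2 Individual Regret

A *play* is any distribution $\sigma$ on $\mathcal B^N$. Agent $i$'s utility under it is $U_i(\sigma)=\mathbb E_{b\sim\sigma}\,u_i(\mathcal A(b))$.

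**Definition 2.1** (Regret w.r.t. Aggregator).
$$\mathrm{Reg}_i(\sigma)=\max_{b_i'\in\mathcal B}\ \mathbb E_{b\sim\sigma}\big[u_i(\mathcal A(b_i',b_{-i}))-u_i(\mathcal A(b))\big].$$

A play is a *coarse correlated equilibrium* (CCE) if $\mathrm{Reg}_i(\sigma)\le0$ for all $i$. Every Nash or correlated equilibrium is a CCE, and one exists because $\mathcal B$ is finite.

A run of $T$ rounds defines a play, namely the empirical distribution of its ballot profiles. For this play, $T\mu_i^*\,\mathrm{Reg}_i$ is the realized regret whose expectation [Kozik et al.] call $\mathrm{Reg}_i^{\mathrm{agg}}$. Averaging over runs gives the *average play*, for which $\mathrm{Reg}_i\le \mathrm{Reg}_i^{\mathrm{agg}}/(T\mu_i^*)$. Our theorems apply to both plays.

**Definition 2.2** (Loss from Dominated Ballots). Let
$$\mathrm{gap}_i(b_i)=\max_{b_i'}\min_{b_{-i}}\big[u_i(\mathcal A(b_i',b_{-i}))-u_i(\mathcal A(b_i,b_{-i}))\big]\ \ge0,$$
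and let $\mathrm{Dom}_i(\sigma)=\mathbb E_{b\sim\sigma}\,\mathrm{gap}_i(b_i)$.

Thus $\mathrm{Dom}_i=0$ if agent $i$ never casts a strictly dominated ballot. Both $\mathrm{Reg}_i$ and $\mathrm{Dom}_i$ are at most the agent's swap regret, which is its best gain from replacing each $b_i$ by a function of $b_i$.

#### 2.1.3 Welfare and Price of Anarchy

**Definition 2.3** (Welfare).
$$\mathrm{SW}(\sigma)=\sum_iU_i(\sigma),\qquad \mathrm{OPT}=\max_a\sum_iu_i(a),\qquad \mathrm{NSW}(\sigma)=\Big(\prod_iU_i(\sigma)\Big)^{1/N}.$$
The *unnormalized* social welfare is $\sum_i\mu_i^*U_i(\sigma)$.

The *price of anarchy* for a welfare measure is the worst ratio between its maximum over lotteries and its value in a CCE. For NSW, this ratio is the same with or without normalization.

## 3 Price of Anarchy is Constant under Auditing

We would like to charge an agent for proposing an arm that it likes more than others do, and to pay it for proposing an arm that others like more. The aggregator does not know who likes what, so we let the agents set these charges and keep the proceeds.

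**Strategy: Audit.**

*Ballots.* Each agent $k$ submits:

- a *favorite* arm $f_k$;
- a *proposed* arm $a_k$;
- a *table* $w^k\in\{0,1\}^{N\times K}$, where $w^k_i(a)=1$ is read as the guess that agent $i$ likes arm $a$.

The table defines the *charges*
$$\tau^k_i(a)=w^k_i(a)-\frac1N\sum_{l}w^k_l(a)\ \in[-1,1].$$

*Decision.*

- Draw a *proposer* $i$ and an *auditor* $k$ independently and uniformly. Let $\tau=\tau^k_i(a_i)$.
- Pull $a_i$ with probability $\frac17$, $f_i$ with probability $\frac{3-\tau}7$, and $f_k$ with probability $\frac{3+\tau}7$.

The rule treats agents and arms symmetrically. Whatever tables are submitted, the charges on each arm cancel:
$$\sum_i\tau^k_i(a)=0\qquad\text{for all }k\text{ and }a.\tag{1}$$

**Goal.** We give each agent one deviation that does not depend on the others' ballots. As a proposer, it proposes the optimal arm, which by (1) is free on average. As an auditor, it submits an accurate table, which collects whatever selfish advantage the other proposals carry. We show that the total gain from these deviations is positive unless welfare is already high. The deviations are only used in the analysis; no agent needs to know them.

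**Notation.** Let $W(p)=\frac1N\sum_iu_i(p)$, and let $a^*$ be an arm maximizing $W$. Let $f_h^*$ be an arm with $u_h(f_h^*)=1$. The deviation of agent $h$ is the random ballot $b_h^*=(f_h^*,a^*,w^*)$, where each entry $w_i^*(a)$ equals 1 with probability $u_i(a)$. Its expected charges are $u_i(a)-W(a)$.

Fix a profile $b$, and let $g_{ik}$ be the lottery used when the pair $(i,k)$ is drawn. For $i\neq k$, let $d_{ik}$ be the sum of two expected gains: the increase in $u_i(g_{ik})$ when $i$ alone deviates, and the increase in $u_k(g_{ik})$ when $k$ alone deviates. Let $d_{ii}$ be the increase in $u_i(g_{ii})$ when $i$ deviates.

### 3.1 Analysis

**Lemma 3.1** (Gain of a Pair). *For all $i$ and $k$,*
$$7d_{ik}\ \ge\ u_i(a^*)-\tau^k_i(a^*)-W(a_i)-2u_i(f_k)-2u_k(f_i).$$

*Proof.* First let $i\ne k$. Write $\tau=\tau_i^k(a_i)$, $\tau'=\tau^k_i(a^*)$ and $\tau^*=u_i(a_i)-W(a_i)$. All three lie in $[-1,1]$.

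Before the proposer deviates,
$$7u_i(g_{ik})\le u_i(a_i)+(3-\tau)+(3+\tau)u_i(f_k),$$
because $u_i(f_i)\le 1$. Afterwards, $7u_i(g_{ik})=u_i(a^*)+(3-\tau')+(3+\tau')u_i(f_k)$. So seven times the proposer's gain is at least
$$u_i(a^*)-u_i(a_i)+\tau-\tau'-2u_i(f_k).\tag{2}$$

Before the auditor deviates,
$$7u_k(g_{ik})\le u_k(a_i)+(3-\tau)u_k(f_i)+(3+\tau).$$
Afterwards, its expectation is $u_k(a_i)+(3-\tau^*)u_k(f_i)+(3+\tau^*)$. So seven times the auditor's gain is at least
$$\tau^*-\tau-2u_k(f_i).\tag{3}$$
When we add (2) and (3), the actual charge $\tau$ cancels, and $\tau^*-u_i(a_i)=-W(a_i)$. This gives the claim.

Now let $i=k$. Then $7g_{ii}=e_{a_i}+6e_{f_i}$, so
$$7d_{ii}=u_i(a^*)-u_i(a_i)+6(1-u_i(f_i))\ \ge\ u_i(a^*)+3-4u_i(f_i).$$
The claimed lower bound is at most $u_i(a^*)+1-4u_i(f_i)$. □

We now average over all pairs. The error terms in Lemma 3.1 become welfare that the aggregator already provides.

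**Theorem 3.2** (Constant Price of Anarchy). *Under the audit aggregator, every instance and every play $\sigma$ satisfy*
$$\mathrm{SW}(\sigma)\ \ge\ \frac{\mathrm{OPT}}7-N\sum_{i}\mathrm{Reg}_i(\sigma).$$
*In particular, every CCE has $\mathrm{SW}\ge\mathrm{OPT}/7$. Moreover, $U_i(\sigma)\ge\frac4{7N}-\mathrm{Reg}_i(\sigma)$ for every $i$.*

*Proof.* Fix $b$, and let $D_h(b)$ be agent $h$'s expected gain from deviating alone to $b_h^*$. We have $\mathcal A(b)=N^{-2}\sum_{i,k}g_{ik}$, and $h$'s ballot affects only the pairs containing $h$. Hence
$$\sum_hD_h(b)=N^{-2}\sum_{i,k}d_{ik}.$$

Let $P=\frac1N\sum_iW(a_i)$ and $F=\frac1N\sum_iW(f_i)$. We average Lemma 3.1 over $(i,k)$. The term $u_i(a^*)$ averages to $W(a^*)$, and $\tau_i^k(a^*)$ averages to 0 by (1). Each of $u_i(f_k)$ and $u_k(f_i)$ averages to $F$. Therefore
$$7\sum_hD_h(b)\ \ge\ W(a^*)-P-4F.$$
On the other hand, $7g_{ik}\ge e_{a_i}+2e_{f_i}+2e_{f_k}$ coordinatewise, so $7W(\mathcal A(b))\ge P+4F$. Together these give
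$$\sum_hD_h(b)\ \ge\ \frac{W(a^*)}7-W(\mathcal A(b)).$$
The ballot $b_h^*$ is drawn independently of $b$, so $\mathbb E_\sigma D_h(b)\le\mathrm{Reg}_h(\sigma)$. Taking expectations and multiplying by $N$ proves the first claim.

For the last claim, an agent's stated favorite is pulled with probability at least $\frac2{7N}$ in each of its two roles. So the ballot $b_i^*$ always earns at least $\frac4{7N}$. □

### 3.2 Consequences

**Corollary 3.3** (Unnormalized Welfare). *If $\max_i\mu_i^*\le H\min_i\mu_i^*$, then the audit aggregator has price of anarchy at most $7\min\{H,N/4\}$ for unnormalized social welfare.*

*Proof.* The unnormalized optimum is at most $\mathrm{OPT}\cdot\max_i\mu_i^*$, and at most $\sum_i\mu_i^*$. By Theorem 3.2, a CCE has unnormalized welfare at least $\mathrm{OPT}\cdot\min_i\mu_i^*/7$, and at least $\frac{4}{7N}\sum_i\mu_i^*$. □

Theorem 3.2 assumes no structure on the arms, so they can be the outcomes of any finite allocation problem. The proof also uses very little about the set of allowed tables. It needs only that some random allowed table has expectation $(u_i(a))_{i,a}$. Succinct valuations therefore give succinct ballots.

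**Corollary 3.4** (One-Sided Matching). *Suppose $N$ items are to be matched to $N$ agents, and each agent's values for the items lie in $[0,1]$ with maximum 1. There is a polynomial-time mechanism without money, with ballots of $O(N^2)$ bits, in which every CCE has at least $1/7$ of the optimal social welfare.*

*Proof.* Let the arms be the perfect matchings. Allow only tables of the form $w_i(a)=M_{i,a(i)}$, where $M\in\{0,1\}^{N\times N}$ and $a(i)$ is the item that $a$ gives to $i$. If each entry of $M$ equals 1 with probability equal to the corresponding value, the table has the required expectation. □

**Remark 3.5** (Pure Equilibria). Suppose proposals may be lotteries and table entries may lie in $[0,1]$, with the aggregator rounding them independently at random. Theorem 3.2 applies to the rounded ballots, and a pure Nash equilibrium now exists. Indeed, naming a true favorite is always optimal, so fix one for each agent and take a mixed equilibrium of the remaining finite game. The outcome is a sum of terms that each involve an agent's proposal or its table, but never both. So each mixed strategy can be replaced by its mean.

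## 4 Contests are Fair when Dominated Ballots are Avoided

High social welfare does not protect agents whose attainable rewards are small. For Nash social welfare we use a different rule, in which agents offer lotteries and compete to be chosen by a random judge.

**Notation.** A *slate* is a lottery whose entries are multiples of $\frac1{3K}$. Let $\xi=(NK)^{-2}$. Let $Z$ be a Euclidean $\xi$-net of the ball $\{z\in\mathbb R^K:\sum_az(a)=0,\ \|z\|_2\le1\}$, contained in that ball, with $|Z|\le(3/\xi)^K$. Let $s_r=20\cdot8^r$, and let $L$ be the number of integers $r\ge1$ with $s_r\le N/2$.

**Strategy: Contest.**

*Ballots.* Each agent $i$ submits a slate $x_i$, a level $r_i\in\{0,\dots,L\}$ and a *report* $z_i\in Z$.

*Decision.* Draw a *judge* $j$ uniformly, and take one of three branches with probability $\frac13$ each.

- *Slate.* Pull an arm from $x_j$.
- *Score.* Pull arm $a$ with probability $(1+z_j(a))/K$.
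- *Contest.* Draw $r\ge1$ with probability $2^{-r}$. If $r\le L$, shortlist each agent $l$ with $r_l=r$ independently with probability $s_r/N$. The *winner* is the shortlisted $l$ maximizing $z_j\cdot x_l$, with ties broken by a uniformly random order of the agents. Pull an arm from the winner's slate. If $r>L$ or the shortlist is empty, pull a uniformly random arm.

**Goal.** First, we show that an undominated report nearly reveals the agent's preferences. Second, we consider a large group that is treated much worse than it would be by some lottery $p$. Each member can offer a mixture of $p$ and its own favorite, which the other members will usually select when they are judges. Finally, we show that these offers would win more often than the group could be winning already, which contradicts low regret.

**Lemma 4.1** (Basic Guarantees). *Every play satisfies $U_i\ge\frac1{3N}-\mathrm{Reg}_i$ and $U_i\ge\frac1{3N}\sum_l\mathbb E\,u_i(x_l)$.*

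*Proof.* Both follow from the Slate branch. For the first, let $i$ deviate to the point mass on its best arm. □

Let $\tilde u_i$ be the vector $u_i$ minus its mean over the arms, and let $\rho_i=\|\tilde u_i\|_2\le\sqrt K$.

**Lemma 4.2** (Accuracy of Reports). *Every ballot $(x,r,z)$ of agent $i$ satisfies*
$$\|\rho_iz-\tilde u_i\|_2^2\ \le\ 6NK^2\,\mathrm{gap}_i(x,r,z)+4K^2\xi.$$

*Proof.* We may assume $\rho_i>0$. Let $z^*=\tilde u_i/\rho_i$, and choose $z^\circ\in Z$ within distance $\xi$ of $z^*$. Replacing $z$ by $z^\circ$ matters only when $i$ is the judge.

In the Score branch, the replacement gains
$$\frac{\rho_i}K\,z^*\cdot(z^\circ-z)\ \ge\ \frac{\rho_i}K\Big(\frac{\|z-z^*\|_2^2}2-\xi\Big).$$
Here we used $z^*\cdot z^\circ\ge1-\xi$ and $1-z^*\cdot z\ge\|z-z^*\|_2^2/2$.

In the Contest branch, the winning slate may change from $y$ to some $y^\circ$ with $z^\circ\cdot(y^\circ-y)\ge0$. Since $\|y^\circ-y\|_2\le\sqrt2$, the gain is $\rho_i\,z^*\cdot(y^\circ-y)\ge-\sqrt2\rho_i\xi$.

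Both bounds hold whatever the others submit, and $\frac1K+\sqrt2<2$. So
$$3N\,\mathrm{gap}_i(x,r,z)\ \ge\ \frac{\rho_i\|z-z^*\|_2^2}{2K}-2\rho_i\xi.$$
Multiply by $2K\rho_i$ and use $\rho_i\le\sqrt K$. □

**Lemma 4.3** (Compromise Slates). *For every lottery $p$ and arm $f$, some slate $x$ satisfies $x\ge\frac13p+\frac13e_f$ coordinatewise.*

*Proof.* Put mass $\lceil Kp(a)\rceil/(3K)$ on each arm $a$. This uses at most $\frac23$ in total. Add the rest to $f$. □

**Theorem 4.4** (Constant Nash Social Welfare). *Let $\sigma$ be a play of the contest aggregator with $\mathrm{Reg}_i(\sigma)\le\eta$ and $\mathrm{Dom}_i(\sigma)\le\eta$ for all $i$, where $\eta=N^{-3}K^{-2}$. Then for every lottery $p$ and every integer $r\ge1$,*
$$\big|\{i:\ u_i(p)>500\cdot8^r\,U_i(\sigma)\}\big|\ \le\ 2^{-r}N.\tag{4}$$
*Consequently, $\mathrm{NSW}(\sigma)\ge\frac1{32000}\max_p\big(\prod_iu_i(p)\big)^{1/N}$.*

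*Proof.* Write $s=s_r$. The set in (4) is $B=\{i:u_i(p)>25sU_i\}$. By Lemma 4.1, $U_i\ge\frac1{4N}$ for all $i$, so $B$ is empty if $s>N/2$. We may thus assume that $q:=s/N\le\frac12$, that is, $N\ge40\cdot8^r$. Let $\beta=|B|/N$, and suppose for contradiction that $\beta>2^{-r}$.

**Step 1. The deviation.** Let $k\in B$ deviate to level $r$, an arbitrary fixed report, and the slate $x_k^*$ that Lemma 4.3 gives for $p$ and $k$'s best arm. Then $u_k(x_k^*)\ge\frac13$, and $u_j(x_k^*)\ge\frac13u_j(p)$ for all $j$.

We use the same randomness before and after the deviation. In particular, each agent $l$ has an independent uniform variable $\theta_l\in[0,1]$. When level $r'$ is drawn, $l$ is shortlisted if $r_l=r'$ and $\theta_l\le s_{r'}/N$.

With probability $1/N$, agent $k$ is the judge, and then it loses at most 1. Otherwise only the Contest branch can change. In that branch, let $y$ be the lottery that would be used with $k$ removed from the shortlist. It depends on neither $k$'s ballot nor $\theta_k$.

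Let $I_k$ and $I_k^*$ be the events that $k$ wins a contest judged by another agent, before and after the deviation respectively. In such a contest, $k$'s utility is at most $u_k(y)+\mathbf 1[I_k]$ before the deviation. Afterwards it is at least $u_k(y)+\mathbf 1[I_k^*](\frac13-u_k(y))$. Hence
$$\eta\ \ge\ \frac13\mathbb P(I_k^*)-\mathbb E\big[\mathbf 1[I_k^*]u_k(y)\big]-\mathbb P(I_k)-\frac1N.\tag{5}$$

**Step 2. The displaced slate is worth little.** Let $C$ be the event that a contest of level $r$ is held with a judge other than $k$. Since $I_k^*\subseteq C\cap\{\theta_k\le q\}$,
$$\mathbb E\big[\mathbf 1[I_k^*]u_k(y)\big]\le q\,\mathbb E\big[\mathbf 1[C]u_k(y)\big].$$
Under $\sigma$, the lottery $y$ is actually used on $C\cap\{\theta_k>q\}$. So $U_k\ge(1-q)\,\mathbb E[\mathbf 1[C]u_k(y)]$. As $U_k<\frac1{25s}$, we get
$$\mathbb E\big[\mathbf 1[I_k^*]u_k(y)\big]\le2qU_k\le\frac2{25N}.$$

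**Step 3. The deviation wins often.** Condition on $C$, on $\theta_k\le q$, and on a judge $j\in B\setminus\{k\}$. These events are independent of the ballots.

By a union bound, Markov's inequality and Lemma 4.1, the probability that some shortlisted $l\ne k$ has $u_j(x_l)\ge\frac14u_j(p)$ is at most
$$q\sum_l\frac{4\,\mathbb E\,u_j(x_l)}{u_j(p)}\ \le\ \frac{12sU_j}{u_j(p)}\ <\ \frac{12}{25}.$$
If there is no such $l$, then every rival slate satisfies
$$u_j(x_k^*)-u_j(x_l)>\frac{u_j(p)}{12}>\frac{25s}{48N}>\frac{80}N,$$
where we used $s\ge160$.

By Lemma 4.2, $\mathbb E\|\rho_jz_j-\tilde u_j\|_2^2\le10/N^2$. So $\|\rho_jz_j-\tilde u_j\|_2<50/N$, except with probability at most $\frac1{250}$. An error of this size changes a comparison between two slates by less than $50\sqrt2/N<80/N$, so $z_j$ ranks $x_k^*$ strictly first.

Agent $k$ therefore wins with conditional probability at least $1-\frac{12}{25}-\frac1{250}>\frac12$. It follows that
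$$\mathbb P(I_k^*)\ \ge\ \Big(\beta-\frac1N\Big)\cdot\frac13\cdot2^{-r}\cdot\frac sN\cdot\frac12.$$

**Step 4. Summing over the group.** A contest has at most one winner, so $\sum_k\mathbb P(I_k)\le\frac13$. Summing (5) over $k\in B$ gives
$$\frac{20\cdot4^r}{18}\,\beta\Big(\beta-\frac1N\Big)\ \le\ \frac13+\beta\Big(1+\frac2{25}+N\eta\Big)\ \le\ \frac13+1.1\beta.$$
Put $v=2^r\beta>1$. Since $N\ge40\cdot8^r$, we have $\beta-\frac1N\ge\frac{159}{160}\beta$. So the left side exceeds $1.1v^2$. Since $\beta\le v/2$, the right side is at most $\frac13+0.55v<v$. This contradiction proves (4).

**Step 5. Nash social welfare.** Let $n_i$ be the number of integers $r\ge1$ for which $i$ belongs to the set in (4). Then $u_i(p)\le4000\cdot8^{n_i}U_i$, and $\sum_in_i\le\sum_{r\ge1}2^{-r}N=N$. Hence $\prod_iu_i(p)\le32000^N\prod_iU_i$. □

Inequality (4) also protects groups. For every lottery $p$, any set of $\beta N$ agents has a member with $U_i\ge\beta^3u_i(p)/4000$. To see this, take the least $r$ with $2^{-r}<\beta$.

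## 5 Agents Can Learn to Vote

Both ballot sets are exponentially large, so we check that agents can meet our hypotheses in polynomially many rounds. The proofs are in Appendix A.

**Proposition 5.1** (Learning under Auditing). *In the audit game, there is an algorithm for agent $i$ that observes only its own realized rewards and takes $\mathrm{poly}(N,K)$ arithmetic operations per round. Whatever strategies the others use, the average play satisfies*
$$\mathrm{Reg}_i\le5N^{5/2}K^{9/2}\,T^{-1/3}/\mu_i^*.$$

If all agents use this algorithm, Theorem 3.2 gives expected per-round welfare at least $\mathrm{OPT}/7-5(NK)^{9/2}T^{-1/3}/\min_i\mu_i^*$.

**Proposition 5.2** (Learning in Contests). *In the contest game, suppose agent $i$ knows its own mean rewards, observes past ballots, and runs exponential weights over $\mathcal B$. Whatever strategies the others use, the average play has $\mathrm{Reg}_i$ and $\mathrm{Dom}_i$ at most $O\big(\sqrt{K\log(NK)/T}\,\log T\big)$.*

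We do not claim that this second algorithm is computationally efficient. With bandit feedback alone, any algorithm with vanishing swap regret, such as that of [Hart and Mas-Colell, 2001], eventually meets the hypotheses of Theorem 4.4.

## 6 Constant Loss and Long Ballots are Unavoidable

Now we turn to limitations. The first uses the fact that a positive affine change of an agent's rewards preserves equilibria, as in [Christodoulou et al., 2016].

**Theorem 6.1.** *Fix any memoryless aggregator.*

1. *If $N$ is even, its price of anarchy is at least $4/3$ for SW and at least $\sqrt2$ for NSW.*
2. *If $K\ge N$ and $H\ge1$, its price of anarchy for unnormalized welfare is at least $\min\{H,N\}/2$ on instances with $\max_i\mu_i^*\le H\min_i\mu_i^*$.*

*Both bounds hold already for mixed Nash equilibria.*

*Proof.* For the first claim, let half of the agents value only arm 1 and the other half only arm 2. Take a Nash equilibrium, with outcome $p$. By symmetry of the instance, assume $p(1)\le\frac12$. Replace each $u_i$ in the second half by $1-\varepsilon+\varepsilon u_i$. The equilibrium persists, and it has $\mathrm{SW}\le\frac34N$ and $\mathrm{NSW}\le1/\sqrt2$. Arm 1 now has social welfare $N(1-\varepsilon/2)$ and Nash social welfare $\sqrt{1-\varepsilon}$. Let $\varepsilon\to0$.

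For the second claim, let agent $i$ have mean $1/H$ on arm $i$ and 0 elsewhere. Take a Nash equilibrium, with outcome $p$, and an agent $i$ with $p(i)\le1/N$. Raise $\mu_{ii}$ to 1. The equilibrium persists and has welfare at most $1/N+1/H$, while the optimum is 1. □

So for $K\ge N$, Corollary 3.3 is optimal up to a constant factor. Next we show that the informational bottleneck is real, at least for approximate equilibria. The counting follows the set-disjointness argument of [Nisan, 2002].

**Theorem 6.2.** *Let $0<\eta\le1$, and let a memoryless aggregator have $|\mathcal B|\le2^m$. Suppose that on every instance with means in $\{0,1\}$, every play with all regrets at most $\eta$ has $\mathrm{SW}>2\,\mathrm{OPT}/N$. Then $K=O\big(N^2(m+\log N)^2/\eta^2\big)$.*

*Proof.* Each surjection $\pi:[K]\to[N]$ defines an instance in which agent $i$ values exactly the arms in $\pi^{-1}(i)$. Draw $n=\lceil2\ln(2N2^m)/\eta^2\rceil$ profiles independently from a Nash equilibrium of this instance. By Hoeffding's inequality and a union bound over agents and ballots, some such sample has an empirical distribution $\sigma$ with all regrets at most $\eta$.

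Label $\pi$ by this sample and the integers $c_i=\lceil NU_i(\sigma)\rceil$. Since $\sum_iU_i(\sigma)=1$, we have $\sum_ic_i\le2N$. There are at most $\Lambda=2^{nNm}(N+1)^N$ labels.

Fix a label and an arm $a$. Suppose that for every $i$, some $\pi_i$ with this label has $\pi_i(a)=i$. Consider the instance in which agent $i$ values exactly $\pi_i^{-1}(i)$. An agent's regret and utility under $\sigma$ depend only on its own rewards. So all regrets are at most $\eta$, and $\mathrm{SW}(\sigma)\le\sum_ic_i/N\le2$. But everyone values $a$, so $\mathrm{OPT}=N$, contrary to the hypothesis.

Hence, among the maps with a given label, each arm has at most $N-1$ possible images. So at most $(N-1)^K$ maps carry each label. At most $N(N-1)^K$ maps fail to be surjective. Therefore $\Lambda+N\ge(\frac N{N-1})^K\ge e^{K/N}$, and taking logarithms proves the claim. □

For $N>28$, the audit aggregator satisfies this hypothesis with $\eta=1/(14N^2)$, because $\mathrm{OPT}\ge1$. Any aggregator that does so needs $\Omega(\sqrt K/N^3)-\log N$ bits per ballot.

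## 7 Conclusion

### 7.1 Summary of Results

The linear price of anarchy in voting bandits can be removed without giving the aggregator money, memory or access to rewards. If agents may audit one another's proposals, vanishing regret alone guarantees $1/7$ of the optimal normalized welfare in the limit. If agents also avoid dominated ballots, a contest among lotteries guarantees a constant fraction of the optimal Nash social welfare. No memoryless aggregator can remove the constant loss in either measure.

### 7.2 Future Directions

Does some memoryless aggregator have constant price of anarchy for Nash social welfare over *all* coarse correlated equilibria? We have not settled this. Our proof needs accurate reports about slates that nobody is offering, and an agent with negative regret from its slate can afford an inaccurate report.

What is the best constant for normalized social welfare? Our bounds place it between $4/3$ and 7. The constant in Theorem 4.4 is much larger, and it improves on the $O(N)$ guarantee of Lemma 4.1 only when $N$ is large.

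Finally, how short can ballots be? Auditing uses about $NK$ bits, while Theorem 6.2 gives a lower bound only for approximate equilibria.

## References

[Abreu and Matsushima, 1992] Abreu, D. and Matsushima, H. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 60(5).

[Banerjee et al., 2025] Banerjee, S., Chen, Y.-C., and Sun, Y. Correlated equilibrium implementation: Navigating toward social optima with learning dynamics. arXiv:2506.03528.

[Braverman, 2021] Braverman, M. Optimization-friendly generic mechanisms without money. arXiv:2106.07752.

[Cai et al., 2016] Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research*, 41(2).

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press.

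[Cheng et al., 2020] Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4).

[Christodoulou et al., 2016] Christodoulou, G., Filos-Ratsikas, A., Frederiksen, S. K. S., Goldberg, P. W., Zhang, J., and Zhang, J. Social welfare in one-sided matching mechanisms. arXiv:1502.03849.

[Ebadian et al., 2024] Ebadian, S., Kahng, A., Peters, D., and Shah, N. Optimized distortion and proportional fairness in voting. *ACM Transactions on Economics and Computation*. arXiv:2205.15760.

[Feige and Tennenholtz, 2010] Feige, U. and Tennenholtz, M. Responsive lotteries. In *SAGT*.

[Filos-Ratsikas et al., 2014] Filos-Ratsikas, A., Frederiksen, S. K. S., and Zhang, J. Social welfare in one-sided matchings: Random priority and beyond. In *SAGT*. arXiv:1403.1508.

[Filos-Ratsikas and Miltersen, 2014] Filos-Ratsikas, A. and Miltersen, P. B. Truthful approximations to range voting. In *WINE*. arXiv:1307.1766.

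[Hart and Mas-Colell, 2001] Hart, S. and Mas-Colell, A. A reinforcement procedure leading to correlated equilibrium. In *Economics Essays*. Springer.

[Heitzig and Simmons, 2012] Heitzig, J. and Simmons, F. W. Some chance for consensus: voting methods for which consensus is an equilibrium. *Social Choice and Welfare*, 38.

[Hossain et al., 2021] Hossain, S., Micha, E., and Shah, N. Fair algorithms for multi-agent multi-armed bandits. In *NeurIPS*.

[Hurwicz, 1979] Hurwicz, L. Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points. *Review of Economic Studies*, 46(2).

[Kozik et al.] Kozik, A., Yachbes, E., and Ngo, M. Voting-based multi-agent bandits. Manuscript.

[Lee, 2019] Lee, S. Maximization of relative social welfare on truthful cardinal voting schemes. arXiv preprint.

[Nisan, 2002] Nisan, N. The communication complexity of approximate set packing and covering. In *ICALP*.

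[Roughgarden, 2015] Roughgarden, T. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5).

[Varian, 1994] Varian, H. R. A solution to the problem of externalities when agents are well-informed. *American Economic Review*, 84(5).

[Walker, 1981] Walker, M. A simple incentive compatible scheme for attaining Lindahl allocations. *Econometrica*, 49(1).

## A Missing Proofs

We use the standard bound for exponential weights, which follows from Hoeffding's lemma [Cesa-Bianchi and Lugosi, 2006]. Suppose $q_t(b)\propto\exp(\lambda\sum_{t'<t}g_{t'}(b))$ and $|g_t(b)|\le M_t$ for all $b\in\mathcal B$. Then for every $b$,
$$\sum_tg_t(b)-\sum_t\langle q_t,g_t\rangle\ \le\ \frac{\ln|\mathcal B|}\lambda+\frac\lambda2\sum_tM_t^2.\tag{6}$$

### A.1 Proof of Proposition 5.1

*Proof.* Let $\ell_t(f,a,w)\in[0,1]$ be the agent's expected unnormalized reward from ballot $(f,a,w)$, given the others' ballots in round $t$. For fixed $(f,a)$, it is affine in $w$. Writing $\mathbf 1_c$ for the table with a single 1 in cell $c$,
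$$\ell_t(f,a,w)=\Big(1-\sum_cw_c\Big)\ell_t(f,a,0)+\sum_cw_c\,\ell_t(f,a,\mathbf 1_c).$$
Call the $D=K^2(NK+1)\le2NK^3$ ballots of the form $(f,a,0)$ or $(f,a,\mathbf 1_c)$ *probes*. The value of every ballot is thus a linear combination of probe values, with coefficients at most $NK$ in absolute value.

In each round, with probability $\gamma=T^{-1/3}$, the agent casts a uniformly random probe. It then sets $g_t(b)$ equal to $D/\gamma$ times its realized reward times that probe's coefficient in $b$. Otherwise, it casts a ballot drawn from $q_t$ and sets $g_t=0$.

Given the past and the others' current ballots, $\mathbb E\,g_t(b)=\ell_t(b)$. With $M_t=\max_b|g_t(b)|$, we also have $\mathbb E M_t^2\le(NKD)^2/\gamma\le4N^4K^8/\gamma$. Moreover, $\ln|\mathcal B|\le2NK$.

Take expectations in (6), optimize $\lambda$, and add $\gamma T$ for the probing rounds. The expected total regret against any fixed ballot is at most
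$$\gamma T+4N^{5/2}K^{9/2}\sqrt{T/\gamma}\ \le\ 5N^{5/2}K^{9/2}T^{2/3}.$$
Dividing by $T\mu_i^*$ gives the stated bound.

The cumulative estimates are affine in $w$ for each $(f,a)$. So, given $(f,a)$, the table entries are independent under $q_t$, and the marginal of $(f,a)$ is given by a product formula. Sampling therefore takes polynomially many operations. □

### A.2 Proof of Proposition 5.2

*Proof.* Let $g_t(b)=u_i(\mathcal A(b,b^t_{-i}))\in[0,1]$ and $\lambda=\sqrt{\ln|\mathcal B|/T}$. There are at most $2^{4K}$ slates, so $\ln|\mathcal B|=O(K\log(NK))$. The bound on $\mathrm{Reg}_i$ follows from (6).

Let $S_t=\sum_{t'<t}g_{t'}$. The entropy of $q_t$ equals $\ln\sum_be^{\lambda S_t(b)}-\lambda\langle q_t,S_t\rangle$, and it is at most $\ln|\mathcal B|$. Hence
$$\max_bS_t(b)-\langle q_t,S_t\rangle\le\frac{\ln|\mathcal B|}\lambda.$$
By the definition of the gap, $\max_{b'}S_t(b')-S_t(b)\ge(t-1)\,\mathrm{gap}_i(b)$ for every $b$. So for $t\ge2$, the expected gap in round $t$ is at most $\ln|\mathcal B|/(\lambda(t-1))$. Averaging over the rounds gives
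$$\mathrm{Dom}_i\ \le\ \frac1T+(1+\ln T)\sqrt{\frac{\ln|\mathcal B|}T}.\qquad\square$$
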